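# The Sharp Stability Exponent of Compressive Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive principal component pursuit (CPCP) splits a matrix into $\tau$ structured components. Under incoherence and a strict dual certificate, its error is linear in the noise level $\delta$. We ask how much stability follows from exact recovery alone. Take $\tau-1$ low-rank components of size $m\times n$ and ranks $r_i$, together with one component penalized by a polyhedral norm, and put $\kappa=\sum_i(m-1-r_i)$. We prove that the error is $O(\delta^\theta)$, where $\theta=2^{-\kappa}/3$ if $m<n$ and $\theta=2^{-\kappa}/(2+2^{1-\tau})$ if $m=n$. Both exponents are attained, at every size when $\tau=2$ and at all large sizes when $\tau\ge3$. Ordinary principal component pursuit with $\lambda=1/\sqrt n$ can also recover exactly and yet have exponent $2^{-\Theta(n)}$.

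**Keywords:** compressive principal component pursuit; Hölder stability; dual certificate; facial reduction

## 1. Introduction

Many data matrices are sums of a few simple pieces. Candès et al. [1] showed that principal component pursuit (PCP) separates a low-rank matrix from a sparse one. Wright et al. [2] treated $\tau$ components through the program

$$\text{minimize }\sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\quad\text{subject to }\sum_{i=1}^\tau X_i=M.\tag{1}$$

For noisy data $M=\sum_iX_{i,0}+Z_0$ with $\|Z_0\|_F\le\delta$, You and Wan [3], following Zhou et al. [4], studied

$$\text{minimize }\sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\quad\text{subject to }\Big\|\sum_{i=1}^\tau X_i-M\Big\|_F\le\delta.\tag{2}$$

They obtained an error $O(\delta)$ under the same conditions that [2] uses to prove exact recovery. Those conditions are only sufficient. This suggests a question: *if we know only that (1) recovers the components, how stable is (2), and how does the answer depend on $\tau$?*

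Earlier work answers it in part. McCoy and Tropp [5] derive linear stability of a constrained demixing program from an angle condition on descent cones. Fadili, Nghia and Tran [6] obtain the rate $\delta$ at sharp minimizers and $\sqrt\delta$ at strong ones, and Nghia, Pham and Vo [7] characterize the linear rate. Without such hypotheses, the available tool is Sturm's error bound [8], whose exponents are powers of $1/2$. It controls all nearly optimal points. As Krahmer and Stöger [9] stress in a related setting, a bad nearly optimal point need not be a minimizer.

In this paper, we determine the exact exponent for minimizers. It is never a power of $1/2$, and it distinguishes square from rectangular matrices. The reason is a trade-off. If the dual solution moves slowly with the noise, the minimizer stays very close to a fixed cone. If it moves quickly, every low-rank component must nearly annihilate its direction of motion. To our knowledge, the trade-off and the resulting exponents are new. The facial reduction estimate and the use of repeated square roots in examples are due to Sturm [8]. Tanigawa [10] showed that long facial reductions occur in positive semidefinite matrix completion.

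Section 2 fixes notation and states the results. Section 3 contains four lemmas. Section 4 proves the upper bound, Section 5 constructs the extremal examples, and Section 6 concludes.

## 2. Notations and Main Results

### 2.1. Notations

Matrices lie in $\mathbb R^{m\times n}$ with $m\le n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Coordinate vectors are $e_a$, and matrix units are $E_{ab}$. For $x=(X_1,\dots,X_\tau)$, write $\Sigma x=\sum_iX_i$ and $\|x\|_2^2=\sum_i\|X_i\|_F^2$. The solution set of (1) is $\operatorname{Sol}(M)$.

Let $k=\tau-1\ge1$. We assume that

$$\|X\|_{(i)}=\|Q_iX\|_*\qquad(i\le k),$$

where $Q_i$ is an orthogonal transformation of the Euclidean space $\mathbb R^{m\times n}$, and that $\|\cdot\|_{(\tau)}$ is polyhedral. In our examples the last norm is an $\ell_1$ norm in an orthonormal basis, with weights at least one. All norms there are decomposable and majorize the Frobenius norm, as required in [2,3].

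**Definition 1 (Gap and Certificate).** *A matrix $\Lambda$ is dual feasible if $\|\Lambda\|_{(i)}^*\le\lambda_i$ for all $i$. Its gap at $x$ is*

$$\mathcal G(\Lambda,x)=\sum_{i=1}^\tau\big(\lambda_i\|X_i\|_{(i)}-\langle\Lambda,X_i\rangle\big).$$

*It is a certificate for $x$ if the gap is zero.*

Every term of the gap is nonnegative. By duality, $x\in\operatorname{Sol}(\Sigma x)$ if and only if $x$ has a certificate. For any dual feasible $\Lambda$, Problem (1) amounts to minimizing $\mathcal G(\Lambda,x)$ subject to $\Sigma x=M$.

For $i\le k$ we write

$$Y_i=Q_iX_i,\qquad P_i=(Y_iY_i^T)^{1/2},\qquad A_i=Q_i\Lambda/\lambda_i.$$

We also put $V_i=\ker(I-A_iA_i^T)$ and $q_i=\dim V_i$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. Constants in $O(\cdot)$ may depend on the instance, but not on the noise level.

### 2.2. Main Results

Let $x_0=(X_{1,0},\dots,X_{\tau,0})$ and $M_0=\Sigma x_0$. We say that $x_0$ is *exactly recovered* if $\operatorname{Sol}(M_0)=\{x_0\}$. Assume that $r_i=\operatorname{rank}Y_{i,0}$ satisfies $1\le r_i\le m-2$, and define

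$$\kappa=\sum_{i=1}^{k}(m-1-r_i),\qquad \ell=\begin{cases}0,&m<n,\\ \tau-1,&m=n,\end{cases}\qquad \theta=\frac{2^{-\kappa}}{2+2^{-\ell}}.\tag{3}$$

**Theorem 1.** *If $x_0$ is exactly recovered, there is a constant $C$ such that, for $0<\delta\le1$ and $\|Z_0\|_F\le\delta$, every solution $\hat x$ of (2) obeys*

$$\|\hat x-x_0\|_2\le C\delta^\theta.$$

We say that an instance *forces the error* $\delta^\sigma$ if there is $c>0$ with the following property: for every small $\delta$, some $Z_0$ with $\|Z_0\|_F\le\delta$ makes **every** solution of (2) satisfy $\|\hat x-x_0\|_2\ge c\delta^\sigma$.

**Theorem 2.** *Fix $\tau,m,n$ and the ranks $r_i$. If $\tau\ge3$, assume*

$$\binom{m-1}{2}\ge\kappa+\sum_{i=1}^k\binom{r_i+1}{2}.\tag{4}$$

*Then some exactly recovered instance with these parameters forces the error $\delta^\theta$.*

For rank-one components, (4) reads $m\ge2\tau$. The following table lists some sharp exponents in that case. Its last row is what a direct application of Sturm's argument gives.

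| $\tau$; size | 2; $3\times3$ | 2; $3\times4$ | 3; $6\times6$ | 3; $6\times7$ |
|---|---|---|---|---|
| $\theta$ | 1/5 | 1/6 | 1/576 | 1/768 |
| $2^{-\kappa-\tau}$ | 1/8 | 1/8 | 1/2048 | 1/2048 |

The examples for Theorem 2 use a specially chosen basis, and their last component has large support. The next result shows that exponentially small exponents persist under incoherence, and also in the standard basis. As in [3], $T_1$ is the tangent space of the low-rank component, and $T_2$ is the support space of the sparse one.

**Theorem 3.** *Let $\tau=2$ and $m=n$.*

*(a) For $n=2d\ge6$, there are exactly recovered instances that force the error $\delta^{2^{2-d}}$ and have $\|\mathcal P_{T_1}\mathcal P_{T_2}\|$ arbitrarily small. The second norm is an unweighted $\ell_1$ norm in an orthonormal basis, and $\dim T_2=d-1$.*

*(b) There is an absolute constant $c_0>0$ such that, for infinitely many $n$, ordinary PCP with objective $\|L\|_*+n^{-1/2}\|S\|_1$ has an exactly recovered instance that forces the error $\delta^\sigma$ with $\sigma\le2^{-c_0n}$.*

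## 3. Main Lemmas

The first lemma reduces (2) to a perturbation of (1).

**Lemma 1.** *(a) Every solution of (2) belongs to $\operatorname{Sol}(M')$ for some $M'$ with $\|M'-M_0\|_F\le2\delta$.*

*(b) If $M_0\ne0$, there are constants $C_0,C_1>0$ with the following property. Let $\eta=\|M'-M_0\|_F>0$ be small, and let $\delta=C_0\eta$. Then, for some $Z_0$ with $\|Z_0\|_F\le\delta$, the solution set of (2) is $(1-C_1\eta)\operatorname{Sol}(M')$.*

**Proof.** For (a), take $M'=\Sigma\hat x$.

For (b), note that the optimal value of (1) is a norm $\mathcal N(M)$. Its subgradients have Frobenius norm at most some $c_1$. Choose $\Lambda'\in\partial\mathcal N(M')$, and set $M''=(1-C_1\eta)M'$ with $C_1=2(c_1+1)/\mathcal N(M_0)$. For small $\eta$ and a constant $c_2$,

$$\langle\Lambda',M''-M_0\rangle\le c_1\eta-C_1\eta\,\mathcal N(M')\le-\eta,\qquad\|M''-M_0\|_F\le c_2\eta.$$

Put $M=M''+\delta\Lambda'/\|\Lambda'\|_F$. Then $\|M-M_0\|_F^2\le\delta^2-2\delta\eta/c_1+c_2^2\eta^2$, which is at most $\delta^2$ if $C_0=c_1c_2^2/2$.

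If $\|W-M\|_F\le\delta$, then $\mathcal N(W)\ge\langle\Lambda',W\rangle\ge\langle\Lambda',M''\rangle=\mathcal N(M'')$, with equality throughout only for $W=M''$. Hence the solution set of (2) is $\operatorname{Sol}(M'')$. $\square$

Next we express the gap of a nuclear norm as a sum of squares.

**Lemma 2.** *Write $Y=PO$, where $P=(YY^T)^{1/2}$ and $OO^T=I$. For $\|A\|\le1$, put $N=P^{1/2}(O-A)$. Then*

$$Y=PA+P^{1/2}N,\qquad \|N\|_F^2+\langle P,I-AA^T\rangle=2\big(\|Y\|_*-\langle A,Y\rangle\big).\tag{5}$$

**Proof.** Expand $\|N\|_F^2=\operatorname{tr}P-2\langle A,Y\rangle+\langle P,AA^T\rangle$. $\square$

Given $\Lambda$ and subspaces $V_i'\subset V_i$, define the cone

$$\mathcal K(V')=\big\{x:\ Y_i=R_iA_i,\ R_i\succeq0,\ \operatorname{ran}R_i\subset V_i'\ (i\le k);\ \ \lambda_\tau\|X_\tau\|_{(\tau)}=\langle\Lambda,X_\tau\rangle\big\}.$$

By (5), $\mathcal K(V)$ is the zero set of $\mathcal G(\Lambda,\cdot)$. For bounded $x$, with $\mathcal G=\mathcal G(\Lambda,x)$, we also get

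$$P_i=\Pi_iP_i\Pi_i+O(\sqrt{\mathcal G}),\quad Y_i=\Pi_iP_i\Pi_iA_i+O(\sqrt{\mathcal G}),\quad\operatorname{dist}(x,\mathcal K(V))=O(\sqrt{\mathcal G}).\tag{6}$$

For the last component we used Hoffman's bound [11]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

The first assertion of the next lemma is Sturm's estimate [8], with polyhedral steps counted as in [12]. The second uses the fact that all components share one dual variable.

**Lemma 3.** *Let $x_0$ be exactly recovered, with certificate $\Lambda$, and let $\operatorname{ran}Y_{i,0}\subset V_i'\subset V_i$. If $x$ is bounded, $\eta\le1$, and $\operatorname{dist}(x,\mathcal K(V'))+\|\Sigma x-M_0\|_F=O(\eta)$, then*

$$\|x-x_0\|_2=O(\eta^{2^{-s}}),\qquad s=\sum_{i\le k}(\dim V_i'-r_i).$$

*Suppose also that $V'=V$, and that $J$ is a nonempty set of indices for which $A_i$ is a partial isometry and $q_i>r_i$. Then $s$ may be lowered by $|J|-1$.*

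**Proof.** We may assume $x\in\mathcal K=\mathcal K(V')$. The only point of $\mathcal K$ with sum $M_0$ is $x_0$. If $x_0\in\operatorname{ri}\mathcal K$, then $\Sigma$ is injective on $\operatorname{span}\mathcal K$, and the error is $O(\eta)$.

Otherwise $M_0\notin\Sigma(\operatorname{ri}\mathcal K)=\operatorname{ri}(\Sigma\mathcal K)$. So there is $W$ with $\langle W,M_0\rangle=0$ such that

$$\langle W,\Sigma x\rangle=\sum_{i\le k}\langle G_i,R_i\rangle+\langle W,X_\tau\rangle$$

is nonnegative and not identically zero on $\mathcal K$. Here $G_i$ is the compression to $V_i'$ of the symmetric part of $(Q_iW)A_i^T$.

Since $\mathcal K$ is a product of cones, each term is nonnegative. Thus $G_i\succeq0$, and each term is $O(\eta)$ at our point. It follows that $R_iu=O(\sqrt\eta)$ for unit $u\in\operatorname{ran}G_i$. Hence $x$ is within $O(\sqrt\eta)$ of the proper face on which the functional vanishes. If every $G_i$ is zero, Hoffman's bound improves this to $O(\eta)$.

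That face contains $x_0$ and is again a product of semidefinite cones and a polyhedral cone. Repeat until $x_0$ is in the relative interior, at which point the subspaces have dimensions $r_i$. A square root is lost only when some subspace shrinks, which happens at most $s$ times.

For $i\in J$, as long as the subspace is still $V_i$, we have

$$\operatorname{tr}G_i=\langle Q_iW,A_i\rangle=\langle W,\Lambda\rangle/\lambda_i.$$

So the first step that shrinks one of these subspaces shrinks all of them. This saves $|J|-1$ steps. $\square$

Now let $x_0$ be exactly recovered. Consider semialgebraic curves $x(\delta)$ and $\Lambda(\delta)$ such that $\Lambda(\delta)$ certifies $x(\delta)$ and $\|\Sigma x(\delta)-M_0\|_F\le\delta$. Both are bounded, so they have Puiseux expansions at $0^+$ [13]. By continuity and uniqueness, $x(\delta)\to x_0$, and $\Lambda=\lim\Lambda(\delta)$ certifies $x_0$.

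If $\Lambda(\delta)-\Lambda=O(\delta)$, put $\nu=1$. Otherwise write

$$\Lambda(\delta)=\Lambda+\delta^\nu D+o(\delta^\nu),\qquad0<\nu<1,\quad D\ne0,\tag{7}$$

and put $D_i=Q_iD/\lambda_i$. Below, $P_i$ and $Y_i$ refer to $x(\delta)$, and $A_i$ refers to $\Lambda$.

**Lemma 4.** *We have $\mathcal G(\Lambda,x(\delta))=O(\delta^{1+\nu})$. If $\nu<1$, then for every $i\le k$,*

$$P_i^{1/2}D_i=O(\delta^{(1-\nu)/2}),\qquad\langle D_iA_i^T,P_i\rangle=O(\delta).\tag{8}$$

*If moreover $m=n$, then $Y_iD_i^T=O(\delta^{(1-\nu)/2})$.*

**Proof.** Put $Z=\Sigma x(\delta)-M_0$. By the definition of the gap,

$$\mathcal G(\Lambda,x(\delta))+\mathcal G(\Lambda(\delta),x_0)=\langle\Lambda(\delta)-\Lambda,Z\rangle=O(\delta^{1+\nu}).$$

Both terms on the left are nonnegative, which proves the first claim.

We next test $x(\delta)$ against certificates belonging to other noise levels. For fixed $c\in(0,1]$,

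$$\mathcal G(\Lambda(c\delta),x(\delta))=\mathcal G(\Lambda,x(\delta))+\mathcal G(\Lambda(c\delta),x_0)+\langle\Lambda-\Lambda(c\delta),Z\rangle=O(\delta^{1+\nu}).$$

Let $B_c=Q_i(\Lambda(c\delta)-\Lambda)/\lambda_i$, and apply Lemma 2 with $A_i$ and with $A_i+B_c$. Subtracting the two matrices $N$, and also the two gaps, gives

$$P_i^{1/2}B_c=O(\delta^{(1+\nu)/2}),\qquad\langle B_c,Y_i\rangle=O(\delta^{1+\nu}).\tag{9}$$

The expansion of $\Lambda(\delta)-\Lambda$ has finitely many exponents $\nu=\nu_1<\dots<\nu_p$ below $2$. The Vandermonde matrix $(2^{-l\nu_j})_{1\le l,j\le p}$ is invertible. Hence a fixed linear combination of the matrices $B_{2^{-l}}$ equals $\delta^\nu D_i+O(\delta^2)$.

Taking this combination in (9) gives the first bound in (8), and also $\langle D_i,Y_i\rangle=O(\delta)$. By (5), with $N_i=O(\delta^{(1+\nu)/2})$,

$$\langle D_iA_i^T,P_i\rangle=\langle D_i,Y_i\rangle-\langle P_i^{1/2}D_i,N_i\rangle=O(\delta).$$

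The last claim follows from the first bound in (8), applied to the transposed matrices. $\square$

## 4. Proof of Theorem 1

By Lemma 1(a), it suffices to bound

$$\omega(\delta)=\max\{\|x-x_0\|_2:\ x\in\operatorname{Sol}(\Sigma x),\ \|\Sigma x-M_0\|_F\le\delta\}$$

for small $\delta$. The maximizers, paired with their certificates, form a semialgebraic family of nonempty sets. Such a family has a semialgebraic selection [13], and Lemma 4 applies to it.

Let $J_0=\{i\le k:q_i=m\}$. Put $\nu_*=(2^{\ell+1}-1)/(2^{\ell+1}+1)$, so that

$$\theta=\frac{1+\nu_*}{2}\,2^{-\kappa-1}=\frac{1-\nu_*}{2}\,2^{\ell-\kappa}<2^{-\kappa-1}.\tag{10}$$

In particular, we are done whenever Lemma 3 applies with

$$\eta=\sqrt\delta\quad\text{and}\quad s\le\kappa.\tag{11}$$

By (6), this is so if $J_0$ is empty. Assume from now on that it is not.

**A. The certificate moves slowly: $\nu\ge\nu_*$.** Apply Lemma 3 with $V'=V$, $J=J_0$ and $\eta=\delta^{(1+\nu)/2}$. The number of square roots is at most

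$$\kappa+|J_0|-(|J_0|-1)=\kappa+1.$$

The first expression in (10) gives the result.

**B. The certificate moves quickly: $\nu<\nu_*$.** Put $\eta=\delta^{(1-\nu)/2}\ge\sqrt\delta$. Let $U_i\subset V_i$ be spanned by the columns of $\Pi_iD_i$ and, when $m=n$, also by those of $\Pi_iA_iD_i^T$. This subspace does not depend on $\delta$.

By (6) and Lemma 4, the restriction of $\Pi_iP_i\Pi_i$ to $U_i$ has norm $O(\eta)$. Letting $\delta\to0$ shows that $V_i'=V_i\cap U_i^\perp$ contains $\operatorname{ran}Y_{i,0}$. Compressing $P_i$ to $V_i'$ gives

$$\operatorname{dist}(x(\delta),\mathcal K(V'))=O(\eta).\tag{12}$$

For $i\in J_0$ we have $U_i\ne0$, because $D_i\ne0$. Thus $\dim V_i'\le m-1$ for all $i$, and $s\le\kappa$. When $m<n$, Lemma 3 and (10) finish the proof.

**C. The further gain for square matrices.** Let $m=n$ and $\nu<\nu_*$. For $i\in J_0$, the matrix $A_i$ is orthogonal. Dual feasibility and (7) imply

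$$D_iA_i^T+A_iD_i^T\preceq0,\qquad\operatorname{tr}(D_iA_i^T)=\langle D,\Lambda\rangle/\lambda_i^2.\tag{13}$$

Hence $\langle D,\Lambda\rangle\le0$.

Suppose that $\langle D,\Lambda\rangle<0$. Then the semidefinite matrix in (13) is nonzero for every $i\in J_0$. By the second bound in (8), there is a fixed unit vector $u_i$ with $u_i^TP_iu_i=O(\delta)$. Replacing $V_i$ by $u_i^\perp$ for $i\in J_0$ gives (11).

Suppose next that some $A_i$ is a partial isometry with $q_i=m-1$. Then Lemma 3 with $J=J_0\cup\{i\}$ gives (11).

In the remaining case, $\langle D,\Lambda\rangle=0$, and we claim that $\dim V_i'\le m-2$ for all $i$. This is clear if $q_i\le m-2$.

- If $q_i=m$, then (13) shows that $D_iA_i^T$ is skew-symmetric. It is nonzero, so $\dim U_i\ge2$.
- If $q_i=m-1$, use singular bases in which $A_i=\operatorname{diag}(I_{m-1},c)$ with $0<c<1$. If $U_i=0$, then $D_i$ is a nonzero multiple of $E_{mm}$. This contradicts $\langle D_i,A_i\rangle=0$.

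So Lemma 3 applies to (12) with $s\le\kappa-k=\kappa-\ell$. The second expression in (10) completes the proof. $\square$

## 5. Extremal Examples

### 5.1. Proof of Theorem 2

**A. A system of linear equations.** Let $Y_{i,0}=\sum_{a\le r_i}E_{aa}$. Put $A_1=\sum_{a\le m}E_{aa}$ and $\lambda_1=1$. For $2\le i\le k$, put

$$A_i=A_1-\tfrac12E_{mm},\qquad\lambda_i=\sqrt{m/(m-3/4)}.$$

The tuples $y=(Y_1,\dots,Y_k)$ with zero gap form a cone $\mathcal F$. In it, $Y_1$ is positive semidefinite on the leading $m\times m$ block, the other $Y_i$ are positive semidefinite on the leading $(m-1)\times(m-1)$ block, and all remaining entries vanish.

Put $(i_0,a_0)=(1,m)$. List the $\kappa$ pairs $(i,a)$ with $r_i<a<m$ as $(i_j,a_j)$, $1\le j\le\kappa$. Begin with $(k,m-1),\dots,(1,m-1)$, and end with a pair $(1,b)$. When $k\ge2$, condition (4) gives $r_1\le m-3$, so this is possible, with $\kappa>k$ and $b<m-1$.

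Let $J_a=E_{a,m+1}$ if $m<n$, and $J_a=E_{am}-E_{ma}$ if $m=n$. Put $D=J_{a_\ell}$ and $F=E_{m-1,m}+E_{m,m-1}$. Define

$$\begin{aligned}
\varphi_*(y)&=\sum_{i\le k}\langle D,Y_i\rangle,\\
\varphi_0(y)&=\langle E_{mm}-J_1-2J_b,Y_1\rangle+\sum_{i=2}^k\big\langle\tfrac2{\lambda_i}E_{mm}+\gamma_iF,Y_i\big\rangle,\\
\varphi_j(y)&=Y_{i_j}(a_j,a_j)-Y_{i_{j-1}}(a_{j-1},1)\qquad(1\le j\le\kappa),\\
\varphi_{i,a,a'}(y)&=Y_i(a,a')\qquad(a\le a'\le r_i).
\end{aligned}$$

Write each functional as $\varphi(y)=\sum_i\langle\varphi^{(i)},Y_i\rangle$. Since $\|\varphi_0^{(1)}\|_F^2\ge6>4/\lambda_i^2$, we can choose $\gamma_i>0$ with $\|\varphi_0^{(i)}\|_F=\|\varphi_0^{(1)}\|_F$. The Gram matrix of the triple $(\lambda_iA_i,D,\varphi_0^{(i)})$ is then independent of $i$.

If $k\ge2$, we correct the functionals in the last two lines as follows.

1. For $i\ge2$, add to $\varphi^{(i)}$ a combination of $E_{mm},D,F$ so that its inner products with the triple agree with those for $i=1$. This linear system is invertible because $\gamma_i\ne0$.
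2. Let $\mathfrak A$ be the space of skew-symmetric matrices on the leading $(m-1)\times(m-1)$ block. It is orthogonal to every triple. For each $i$, remove the $\mathfrak A$-components of these $\varphi^{(i)}$, and let $G_i$ be the resulting Gram matrix. Insert new $\mathfrak A$-components with Gram matrix $CI-G_i$, for one large $C$. There is room to do so by (4).

All corrections vanish on $\mathcal F$. The full list $(\lambda_iA_i,(\varphi^{(i)})_\varphi)$ now has a Gram matrix independent of $i$.

**B. The norms.** Let $Q_1$ be the identity, and let $Q_i$ be an orthogonal map taking the first list to the $i$-th. Put $\Lambda=A_1$. Then $Q_i\Lambda=\lambda_iA_i$ and

$$\varphi(y)=\langle\varphi^{(1)},X_1+\dots+X_k\rangle.$$

Let $K$ be the orthogonal complement of all the $\varphi^{(1)}$.

We claim that $\mathcal P_K\Lambda\ne0$. Take the tuple with ones at $Y_1(b,b)$, $Y_{i_{\kappa-1}}(a_{\kappa-1},1)$ and $Y_{i_{\kappa-1}}(1,a_{\kappa-1})$, and zeros elsewhere. It lies in $\operatorname{span}\mathcal F$ and annihilates every $\varphi$, while $\langle\Lambda,X_1+\dots+X_k\rangle=1$. This proves the claim.

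Hence $K$ has an orthonormal basis $(B_l)$ with all $w_l=\langle\Lambda,B_l\rangle>0$. Complete it to an orthonormal basis of $\mathbb R^{m\times n}$, giving the new vectors the weight $w_l=\|\Lambda\|_F+1$. Set

$$\lambda_\tau\|S\|_{(\tau)}=\sum_lw_l|\langle B_l,S\rangle|,\qquad\lambda_\tau=\min_lw_l,\qquad X_{\tau,0}=\sum_{B_l\in K}B_l.$$

The gap of the last component is at least $\|\mathcal P_{K^\perp}X_\tau\|_F$, and it vanishes on $K$ near $X_{\tau,0}$. So $\Lambda$ certifies $x_0$.

Any $x\in\operatorname{Sol}(M_0)$ has $y\in\mathcal F$ and $X_\tau\in K$, so every $\varphi$ takes the same value as at $x_0$. From $\varphi_0$ we get $Y_1(m,m)=0$. Positive semidefiniteness and $\varphi_1,\dots,\varphi_\kappa$ then give $Y_{i_j}(a_j,a_j)=0$ successively. The functionals $\varphi_{i,a,a'}$ fix the remaining entries. Thus $x_0$ is exactly recovered.

**C. The perturbed data.** For small $\varepsilon>0$, put

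$$t_j=\varepsilon^{2^{-j}},\qquad h=t_\kappa,\qquad v_i=e_1+\sum_{0\le j\le\kappa,\ i_j=i}t_je_{a_j}.$$

Let $\bar v_i\in\mathbb R^n$ be $v_i$ padded with zeros. Let $f=e_{m+1}$ if $m<n$, and $f=e_m$ if $m=n$. Define

$$Y_1^\varepsilon=Y_{1,0}-E_{11}+v_1(\bar v_1+\zeta f)^T,\qquad Y_i^\varepsilon=Y_{i,0}-E_{11}+v_i\bar v_i^T\quad(i\ge2).$$

Here $\zeta=\varepsilon^2/(1+2h)$ if $m<n$, and $\zeta=\varepsilon^2/(1+2h-\varepsilon)$ if $m=n$. Since $\varepsilon\le h^2$,

$$\varepsilon^2/\zeta=1+2h+O(h^2).\tag{14}$$

The corrections vanish at this tuple. Every functional keeps its value at $x_0$, except that $\varphi_*=\zeta t_\ell$.

Put $X_\tau^\varepsilon=X_{\tau,0}-\mathcal P_K\sum_{i\le k}(X_i^\varepsilon-X_{i,0})$ and $M^\varepsilon=\Sigma x^\varepsilon$. Then $M^\varepsilon-M_0\in K^\perp$, so

$$\|M^\varepsilon-M_0\|_F\asymp\zeta t_\ell\asymp\varepsilon^{2+2^{-\ell}}=h^{1/\theta}.\tag{15}$$

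The inequality $\|v\|\|w\|-\langle v,w\rangle\le\frac12\|v-w\|^2$ gives $\mathcal G(\Lambda,x^\varepsilon)\le\zeta^2/2$.

**D. Every solution is far from $x_0$.** Let $x\in\operatorname{Sol}(M^\varepsilon)$ and $\Delta=\|x-x_0\|_2+h^2$. By exact recovery, $\Delta\to0$ as $\varepsilon\to0$. Since $\mathcal G(\Lambda,x)\le\zeta^2/2$, every functional satisfies $\varphi(y)=\varphi(y^\varepsilon)+O(\zeta^2)$. Also, $y$ is within $O(\zeta)$ of $\mathcal F$.

Let $p_{i,a}$ be the columns of $P_i^{1/2}$, and put $\pi_j=\|p_{i_j,a_j}\|$. Lemma 2 gives

$$Y_i(a,a')=(P_iA_i)(a,a')+\langle p_{i,a},N_ie_{a'}\rangle,\qquad\|N_i\|_F\le\zeta,\tag{16}$$

and $\|p_{i,m}\|=O(\zeta)$ for $i\ge2$. In particular, $\|p_{i,1}\|$ and $\|p_{1,1}+2p_{1,b}\|$ are $1+O(\Delta)$.

The equations for $\varphi_0$ and $\varphi_j$ imply

$$\pi_0^2=O(\zeta),\qquad\pi_j^2\le(1+O(\Delta))\pi_{j-1}+O(\zeta).\tag{17}$$

Hence $\pi_j=O(t_j)$. For $i\ge2$, it follows that $Y_i(m-1,m)$ and $Y_i(m,m-1)$ are $O(\zeta t_{k-1})$. The entries $Y_i(m,m)$ and, if present, $Y_i(m,m+1)$ are $O(\zeta^2)$. Returning to $\varphi_0$, and using $\varepsilon\le t_{k-1}\le h^2$, we obtain

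$$\pi_0^2=\langle p_{1,1}+2p_{1,b},N_1f\rangle+O(\zeta h^2)\le\zeta(1+O(\Delta)).\tag{18}$$

We now bound $\pi_0$ from below. The blocks $i\ge2$ contribute $O(\zeta t_\ell h^2)$ to $\varphi_*$. In the square case this uses $t_{k-1}=t_k^2$ and $\kappa>k$. Since $\langle D,P_1A_1\rangle=0$,

$$\zeta t_\ell(1-O(h^2))\le\langle P_1^{1/2}D,N_1\rangle\le\zeta\|P_1^{1/2}D\|_F.$$

The square of the last norm is $\pi_0^2$ if $m<n$. If $m=n$, it is $\pi_k^2+\pi_0^2=\pi_k^2+O(t_k^2h^2)$. In both cases $\pi_\ell\ge t_\ell(1-O(h^2))$.

Applying (17) for $j=\ell,\dots,1$ gives $\pi_0\ge\varepsilon(1-O(\Delta))$. With (18), this yields $\varepsilon^2/\zeta\le1+O(\Delta)$. By (14), $\|x-x_0\|_2\ge ch$ for some $c>0$.

Finally, apply (15) and Lemma 1(b). The rescaling there changes the error by $O(\delta)=o(\delta^\theta)$, and continuity in $\varepsilon$ covers every small $\delta$. $\square$

### 5.2. Proof of Theorem 3

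Let $a_j,g_j$ $(j\in\mathbb Z_d)$ now denote an orthonormal basis of $\mathbb R^{2d}$. For $\gamma>0$, put

$$X^0=\gamma^2\sum_ja_ja_j^T,\qquad H_j=g_jg_j^T+\gamma(a_{j-1}g_{j-1}^T+g_{j-1}a_{j-1}^T)\quad(1\le j<d).$$

With $t_j=\varepsilon^{2^{-j}}$, let

$$X^\varepsilon=X^0+\sum_{j=1}^{d-1}t_{j-1}H_j+Z^\varepsilon,\qquad Z^\varepsilon=2\varepsilon^2g_0g_0^T+\varepsilon t_{d-1}(g_0g_{d-1}^T+g_{d-1}g_0^T).$$

Then $X^\varepsilon\succeq0$. Indeed, for orthonormal vectors $f_0,\dots,f_{d-1},z$, it is the Gram matrix of

$$a_j\mapsto\gamma f_j,\qquad g_0\mapsto\varepsilon(f_0+z),\qquad g_j\mapsto t_jf_j\ \ (0<j<d-1),\qquad g_{d-1}\mapsto t_{d-1}z.$$

If $X\succeq0$ agrees with $X^\varepsilon$ at the positions $(g_0,g_0)$ and $(g_0,g_{d-1})$, a $2\times2$ minor gives

$$g_{d-1}^TXg_{d-1}\ge t_{d-1}^2/2=\tfrac12\varepsilon^{2^{2-d}}\ge c\|Z^\varepsilon\|_F^{2^{2-d}}.\tag{19}$$

**A. Proof of (a).** Let $\gamma\le1/2$, $\lambda_1=1$ and $\lambda_2=(1+2\gamma^2)^{-1/2}$. The matrices $\lambda_2H_j$ are orthonormal. Complete them to an orthonormal basis in which the remaining coordinates of $\Lambda=I$ are equal. These coordinates have size at most $\sqrt{n/(n^2-d+1)}<\lambda_2$. Use the $\ell_1$ norm in this basis, and let $x_0=(X^0,\sum_jH_j)$.

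Then $\Lambda$ certifies $x_0$, and $\|\mathcal P_{T_1}\mathcal P_{T_2}\|\le\sqrt2\,\gamma$. The first component of any noiseless solution has the form $X^0+\sum_jc_jH_j\succeq0$. Its $(g_0,g_0)$ entry vanishes, which forces $c_1=0$, then $c_2=0$, and so on. So recovery is exact.

For the data $M_0+Z^\varepsilon$, the pair $(X^\varepsilon,\sum_j(1-t_{j-1})H_j)$ has gap zero. Every solution therefore has a positive semidefinite first component in $X^\varepsilon+\operatorname{span}\{H_j\}$. Now apply (19) and Lemma 1(b).

**B. Proof of (b).** Take $\gamma=1$ and $d=3s(s-1)$, where $s\ge2$ is a power of two. For $p=(\iota,j)\in\{1,\dots,7\}\times\mathbb Z_d$, let $\rho_p$ be the $\iota$-th vector in the list

$$a_j,\quad2a_j,\quad g_j,\quad g_j+g_{j-1},\quad g_j-g_{j-1},\quad g_j+a_{j-1},\quad g_j-a_{j-1}.$$

Then $\sum_p\rho_p\rho_p^T=7I$, so the matrix $R$ with rows $\rho_p^T/\sqrt7$ has orthonormal columns.

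Call $(p,p')$ *near* if $j'-j\in\{-1,0,1\}$. The integers $\langle\rho_p,\rho_{p'}\rangle$ have absolute value at most $4$ and vanish unless the pair is near. Let $\Gamma$ be the set of pairs with $\rho_p^TH_l\rho_{p'}\ne0$ for some $l$. These pairs are near, so $\Gamma$ is a bipartite graph of degree at most $21$. By König's theorem, it has a proper edge colouring with $21$ colours.

Let $\mathcal I=\mathbb Z_{10}^{21}$, and let $u\in\mathbb R^{\mathcal I}$ be the constant unit vector. For an edge $(p,p')$ of colour $c$, choose $\chi:\mathbb Z_{10}\to\{\pm1\}$ with mean $\langle\rho_p,\rho_{p'}\rangle/5$. Define $B_{pp'}$ by

$$\frac{5}{7|\mathcal I|}\big(\chi(\xi_c-\xi'_c)\big)_{\xi,\xi'\in\mathcal I}=(RR^T)_{pp'}uu^T+B_{pp'}.\tag{20}$$

Then $\|B_{pp'}\|\le5/7$. Its row and column spaces consist of mean-zero functions of the $c$-th coordinate.

Give $p=(\iota,j)$ the row label $\phi(p)=(\iota,j\bmod3s)$ and the column label $\psi(p)=(\iota,j\bmod3(s-1))$. A near pair is determined by $(\phi(p),\psi(p'))$: reduction modulo $3$ gives $j'-j$, and the two residues then give $j$ modulo $d$.

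At most $s$ indices share a label. So we can choose columns $h_p,h_p'$ of a normalized $s\times s$ Hadamard matrix such that

$$We_p=e_{\phi(p)}\otimes h_p\otimes u,\qquad W'e_p=e_{\psi(p)}\otimes h_p'\otimes u$$

define isometries. Each label indexes a block of $s|\mathcal I|$ coordinates, and there are at most $21s$ labels. Pad with zeros to dimension $n=(7s|\mathcal I|/5)^2$. Put $U=WR$, $V=W'R$ and

$$\Lambda=UV^T+\sum_{(p,p')\in\Gamma}e_{\phi(p)}e_{\psi(p')}^T\otimes h_p(h'_{p'})^T\otimes B_{pp'}.$$

All the summands have mutually orthogonal row spaces and column spaces. Thus $\|\Lambda\|=1$, and $U,V$ span its singular spaces for the value $1$. Let $\Omega$ be the union of the blocks belonging to $\Gamma$. By (20), the entries of $\Lambda$ have absolute value exactly $n^{-1/2}$ on $\Omega$, and at most $\frac45n^{-1/2}$ elsewhere.

Consequently, $(L,S)$ has gap zero if and only if $L=UXV^T$ with $X\succeq0$, and $S$ is supported on $\Omega$ with $S_{ab}\Lambda_{ab}\ge0$. Set $L_0=UX^0V^T$ and $S_0=\mathcal P_\Omega\operatorname{sgn}\Lambda$.

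The matrices $We_p(W'e_{p'})^T$ are orthonormal, and each is supported in one block. Hence every $UH_jV^T$ is supported on $\Omega$. Conversely, if $UHV^T$ is supported on $\Omega$, then

$$\rho_p^TH\rho_{p'}=0\quad\text{for near pairs outside }\Gamma\text{, and for all pairs with }\iota=\iota'=1.\tag{21}$$

The second case holds because $\Gamma$ contains no pair of that type.

Apply (21) to $H=X-X^0$, where $X$ comes from a noiseless solution. The pair $(g_0,g_0)$ gives $Xg_0=0$. If $Xg_{j-1}=0$, the pairs $(g_j+g_{j-1},g_j-a_{j-1})$ and $(g_j,a_{j-1})$ give $g_j^TXg_j=0$, so $Xg_j=0$. The pairs $(a_j,a_{j'})$ then give $X=X^0$. So recovery is exact.

For the data $L_0+S_0+UZ^\varepsilon V^T$, the pair

$$\Big(UX^\varepsilon V^T,\ S_0-\sum_jt_{j-1}UH_jV^T\Big)$$

has gap zero for small $\varepsilon$. By (21), every solution satisfies the hypothesis of (19). Lemma 1(b) shows that the error $\delta^{2^{2-d}}$ is forced. Since $(d-2)/n$ is bounded below by a positive absolute constant, (b) follows. $\square$

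**Remark 1.** In (a), $\Lambda=I$ meets the certificate conditions of [3] with $\alpha=0$ and $\beta=1$, except that $\|\mathcal P_{T_1^\perp}\Lambda\|<\lambda_1$ becomes an equality. That single change can lower the exponent from $1$ to $2^{2-n/2}$ or less.

## 6. Conclusions

Exact recovery alone gives CPCP the Hölder exponent (3). No larger exponent holds in general, for two components or for any number of components subject to (4). For ordinary PCP, Theorems 1 and 3 place the worst exponent between $2^{-n}$ and $2^{-c_0n}$ for infinitely many $n$. We have not determined its exact value in the standard basis, and our $c_0$ is very small. All results concern worst-case noise as $\delta\to0$, with constants that depend on the instance.
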